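\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ex}{\mathbb{E}}

\title{TSP with convex neighborhoods in the plane:\\
a $(\log n)^{1/3+o(1)}$-approximation, with optimal exponent under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the TSP with neighborhoods (TSPN), a shortest closed curve has to meet each of $k$ given regions. We consider convex polygons in the plane with $n$ vertices in total. They may overlap and may have any size.

The best published approximation ratio for this case is $O(\log k)$. We give a polynomial-time algorithm with ratio $O((\log k)^{1/3}(\log\log k)^{2/3})$.

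We then show that the exponent $1/3$ is optimal under the Exponential Time Hypothesis (ETH), and that fatness does not lower it. For every fixed $\alpha>1$, ETH rules out a polynomial-time ratio of $o((\log n)^{1/3}/(\log\log n)^{4/3})$ for overlapping convex $\alpha$-fat polygons. For the same regions, every constant ratio is NP-hard. Disks, which form the case $\alpha=1$, are known to admit a constant ratio.
\end{abstract}

\section{TSP among Convex Regions}

\subsection{Problem Definition and Background}

An instance of the TSPN consists of $k$ regions in the plane. We look for a shortest closed curve that meets all of them, and write $L^*$ for its length. In this paper the regions are compact convex polygons, possibly points or segments, with $n$ vertices in total.

\begin{definition}[\cite{mitchell-ptas,spirkl}]
A region $P$ is \textbf{$\alpha$-fat} if some disk of diameter $\diam(P)/\alpha$ fits inside it.
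\end{definition}

Mitchell \cite{mitchell-ptas} studied disjoint fat regions of varying size. Spirkl \cite{spirkl} examined his guillotine approach and traced several of its difficulties to regions with long boundaries or thin tentacles. She observed that these particular difficulties vanish for convex regions. A convex region has perimeter at most $\pi$ times its diameter, and a convex $\alpha$-fat region is also fat in the stronger, local sense of Elbassioni et al.\ \cite{elb}. The packing bounds behind all these results still require disjointness. We ask how much convexity and fatness achieve without it.

For overlapping connected regions, Mata and Mitchell \cite{mata} gave an $O(\log k)$-approximation; see also \cite{gudm}. Constant ratios are known for connected regions of comparable diameter \cite{dumi}, for disjoint connected regions \cite{mitchell-cfa}, and for arbitrary disks \cite{toth}. On the negative side, ratios below $2$ are NP-hard for connected regions \cite{safra}, and the problem is APX-hard for segments \cite{elb2}. Dumitrescu and T\'oth \cite{toth} ask whether convex bodies admit a constant ratio.

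We determine the best polynomial-time ratio for convex polygons up to a factor of $O((\log\log n)^2)$, assuming ETH. Theorem~\ref{thm:alg} gives the unconditional upper bound $O((\log k)^{1/3}(\log\log k)^{2/3})$. Theorem~\ref{thm:hard} gives the lower bound $\Omega((\log n)^{1/3}/(\log\log n)^{4/3})$ under ETH, already for $\alpha$-fat polygons with any fixed $\alpha>1$. It also answers the question of \cite{toth} in the negative, unless $P=NP$.

For an interval $I$, we write $|I|$ for its length and $tI$ for the concentric interval of length $t|I|$.

\subsection{The Algorithm}

It suffices to construct a short connected graph that meets all regions, since doubling its edges gives a tour. We \emph{buy} a segment by adding it to this graph. Put
\[
D=\lceil\log_2k\rceil+2,\qquad \gamma=\lceil D^{1/3}(\log_2D)^{2/3}\rceil,\qquad \varphi=\gamma/D\le1 .
\]
The algorithm has five steps.
\begin{enumerate}[(A)]
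\item At cost $O(L^*)$, we reduce to regions that lie above the graph of a Lipschitz function $f$.
\item We solve a covering linear program whose variables are dyadic intervals on $D$ levels.
\item At cost $O(\gamma L^*)$, we visit all regions whose boundary turns too much while staying close to $f$. Each remaining region is represented by $O(D/\gamma^2)$ almost straight curves.
\item At cost $O(\gamma L^*)$, we ensure that each of these curves comes close to $f$ only $O(\log D)$ times.
\item We round the linear program, losing a factor of $O(D\log^2D/\gamma^2)=O(\gamma)$.
\end{enumerate}
Steps A and B adapt the reduction to hitting set in \cite{toth}, which builds on \cite{mitchell-cfa}. The improvement comes from steps C and D.

\subsection{Localization}

\begin{definition}
A \textbf{mountain} of width $w$ is a set congruent to $\{(x,y):0<x<w,\ f(x)<y<0\}$, where $f$ is piecewise linear and $1$-Lipschitz, and $f(0)=f(w)=0$.
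\end{definition}

The following lemma is an elementary polygonal version of Jones's decomposition into Lipschitz domains \cite{jones90}. If the regions have a common point, the problem is trivial, so assume that they do not.

\begin{lemma}\label{lem:loc}
In polynomial time we can find a number $\delta>0$, disjoint mountains of width at most $2k\delta$ each and $O(L^*)$ in total, and a connected graph of length $O(L^*)$ that contains their boundaries. Every region $P$ missed by this graph lies in a mountain $\Omega$ and satisfies
\[
8\delta\le\dist(P,\partial\Omega)\le6\diam(P).
\]
\end{lemma}

\begin{proof}
Use linear programming to find a smallest axis-parallel square $W_0$ that meets all regions. Its side is at most $L^*$; call it $k\delta$. Note that $L^*=O(k^2\delta)$. The graph will contain $\partial W_0$, so only regions inside $W_0$ matter.

Enclose each such region $P$ in a disk of radius $\diam(P)+\delta$ centered in $P$. Select disjoint disks greedily by increasing radius, and compute a tour $\xi$ of length $O(L^*)$ for them \cite{deberg,elb}. Project $\xi$ onto $W_0$. Then $\dist(P,\xi)\le3\diam(P)+3\delta$ for each $P$.

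Consider the grid of spacing $\delta$ in $W_0$. Let $Z$ be the union of the closed cells that meet $\xi$, $\partial W_0$, or a fixed segment joining the two. The components of $W_0\setminus Z$ are simply connected rectilinear polygons of total perimeter $O(L^*)$.

We partition each component into histograms, following Levcopoulos \cite{lev}. Take a boundary edge as the base and remove all maximal columns of cells standing on it. Each remaining piece is attached along one segment, which becomes its base. Every column ends at an original boundary edge, and no such edge is used twice. Hence the histograms, together with the cells of $Z$, have total perimeter $O(L^*)$.

Now consider a histogram $\{a<x<b,\ F(x)<y<0\}$. Give the step function $F$ its larger value at each jump, and put $F(a)=F(b)=0$. Let $f(x)=\max_t(F(t)-|x-t|)$. Then $\{f<y<0\}$ is a mountain. On a component $(u,v)$ of $\{f>F\}$, the function $f$ descends with slope $-1$ to some $x_0\in[u,v]$ and then ascends with slope $1$. Let $F_1(x)$ be the maximum of $f(x_0)$ and of the values of $F$ between $x$ and $x_0$.

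On each side of $x_0$, the set $\{F_1<y<f\}$ lies between a diagonal segment and a monotone staircase, so it is a mountain. The vertical parts of the two staircases are walls of the histogram and have total length $v-u$. The rest, $\{F<y<F_1\}$, consists of histograms that do not use these walls and whose bases have total length at most $v-u$. We recurse on them.

Thus all new bases are paid for by distinct pieces of wall. The mountains cut from a histogram have total perimeter proportional to its base. Each base has length at least $\delta$, so there are $O(k^2)$ steps.

The mountains tile $W_0$. Their boundaries form a connected graph at distance at most $3\diam(P)+4\delta$ from each $P$. Finally, we connect every region at distance less than $8\delta$ by a segment, at total cost at most $8L^*$.
\end{proof}

\subsection{The Linear Program}

Let $f:\mathbb R\to\mathbb R$ be $1$-Lipschitz. The \textbf{height} of a point $p=(x_p,y_p)$ is $h(p)=y_p-f(x_p)$. The \textbf{cell} of a dyadic interval $I$ is $\{p:x_p\in I,\ |I|\le h(p)<2|I|\}$. We use the next observation, which corresponds to \cite[Lemma 5]{toth}, for both of our bounds.

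\begin{lemma}\label{lem:cells}
Let $Y$ be a curve and $\mathcal J$ a set of dyadic intervals of length at most $w$. For each $I\in\mathcal J$, let $p_I$ be a point of $Y$ in the cell of $I$, and let $B_I$ be the disk of radius $|I|/4$ around $p_I$. Then $\sum_{I\in\mathcal J}|I|=O(\ell+w)$, where $\ell$ is the length of $Y\cap\bigcup_IB_I$.
\end{lemma}

\begin{proof}
Points of $B_I$ have height $\Theta(|I|)$, so every point lies in $O(1)$ disks. In particular, only $O(1)$ disks contain all of $Y$. Every other disk $B_I$ contains a part of $Y$ of length at least $|I|/4$.
\end{proof}

Fix a mountain $\Omega$ of width $w$. It has two \textbf{sides}: the graph of $f$, which we extend by $0$, and the straight base. After a reflection, the base is the graph of the zero function and $\Omega$ lies above it. So the two sides can be treated alike. Each side has its own height function and its own copy of the dyadic subintervals of $[0,w]$ of length at least $\delta$. These intervals form at most $D$ levels.

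An interval $I$ \textbf{serves} a region $P\subset\Omega$ if $|I|\le10\diam(P)$ and some $p\in P$ has $x_p\in I$ and $h(p)\le2|I|$. For the regions in $\Omega$ that are still unvisited, we solve
\[
\mathrm{LP}(\Omega)=\min\Big\{\sum_I|I|\,\chi_I\ :\ \chi\ge0,\ \sum_{I\text{ serves }P}\chi_I\ge1\text{ for all }P\Big\}.
\]

\begin{lemma}\label{lem:lp}
$\sum_\Omega\mathrm{LP}(\Omega)=O(L^*)$.
\end{lemma}

\begin{proof}
Let an optimal tour visit $P\subset\Omega$ at $p$. For the side on which $p$ has the smaller height,
\[
8\delta\le h(p)\le\sqrt2\dist(p,\partial\Omega)\le10\diam(P).
\]
Hence the interval whose cell contains $p$ serves $P$. These intervals form an integral solution. Their disks in Lemma~\ref{lem:cells} lie in $\Omega$, and the mountains are disjoint. Summing the bounds of that lemma proves the claim.
\end{proof}

Assign each region to a side on which its serving intervals have total value $\sum\chi_I\ge1/2$. From now on we fix one side, with function $f$.

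For a function $g$ whose graph lies in a region, the \textbf{clearance} is $c=g-f$. It is always at least $8\delta$. A \textbf{spike} of length $t$ at $x$ is the segment from $(x,f(x))$ to $(x,f(x)+t)$. It hits $g$ if $x$ is in the domain of $g$ and $c(x)\le t$.

\begin{definition}
Points $x_1<\dots<x_N$ in the domain of $g$ are \textbf{$\psi$-contacts} if $c(x_i)\le\psi|x_i-x_j|$ for all $i\ne j$.
\end{definition}

\subsection{Turning}

Let $\ell_I$ be the linear function that agrees with $f$ at the ends of $I$, and let $\theta_I$ be its slope. Put $\beta_I=\max_{9I}|f-\ell_I|/|I|$. Jones's geometric lemma for Lipschitz graphs \cite{jones89,jones90}, see also \cite{dorronsoro}, states that
\begin{equation}\label{eq:jones}
\sum_{I\subseteq[0,w]\text{ dyadic}}\beta_I^2|I|=O(w).
\end{equation}
We combine it with a stopping-time argument of the kind used for corona decompositions \cite{david}.

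\begin{lemma}\label{lem:turn}
We can buy spikes of total length $O(\gamma w)$ such that the following holds. Let $g$ be convex, with clearance at least $8\delta$, and not hit. Let $x_1<\dots<x_N$ be $\psi$-contacts of $g$, where $\psi\le4$. Then the slopes of the chords of $g$ over $[x_1,x_2]$ and $[x_{N-1},x_N]$ differ by at most $6\psi+16/\gamma$.
\end{lemma}

\begin{proof}
A \emph{fence of size $t$} at $I$ consists of spikes of length $t|I|$ at the multiples of $|I|$ in $9I\cap[0,w]$. Buy a fence of size $72\beta_I$ at every $I$ with $\beta_I\ge1/\gamma$. By \eqref{eq:jones}, this costs $O(\gamma w)$.

Next consider each $\Theta=2^i/\gamma\le1$ with $i\ge0$. Mark $[0,w]$. Going downwards, mark an interval if its slope differs by at least $\Theta$ from that of its nearest marked proper ancestor. The slopes $\theta_I$ form the dyadic martingale of $f'$. By orthogonality of its increments, the marked intervals other than $[0,w]$ satisfy $\Theta^2\sum|I|\le\int (f')^2\le w$. Buy a fence of size $72\Theta$ at each of them. The cost is $\sum_\Theta O(w/\Theta)=O(\gamma w)$.

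Let $\sigma_-\le\sigma\le\sigma_+$ be the slopes of the chords of $g$ over $[x_1,x_2]$, $[x_1,x_N]$ and $[x_{N-1},x_N]$. By symmetry, assume $\sigma-\sigma_-\ge\sigma_+-\sigma$. We may also assume $\sigma>\sigma_-$. Put $r_0=x_2-x_1$ and $r_1=x_N-x_1$. Convexity gives $r_0(\sigma-\sigma_-)\le(r_1-r_0)(\sigma_+-\sigma)$, so $r_0\le r_1/2$. Define
\[
s(r)=\frac{f(x_1+r)-f(x_1)}r,\qquad \Delta=\max_{r_0\le r\le r_1}|s(r)-s(r_1)|.
\]
The contact condition gives $|s(r_0)-\sigma_-|\le\psi$ and $|s(r_1)-\sigma|\le\psi$. Thus $\sigma_+-\sigma_-\le2\Delta+4\psi$. It remains to rule out $\Delta\ge\max(\psi,8/\gamma)$. In that case, for $r_0\le r\le r_1$,
\[
c(x_1+r)\le c(x_1)+(\sigma-s(r))r\le3\Delta r .
\]

Consider the chain of dyadic intervals $I\ni x_1$ with $r_0/2<|I|\le r_1/2$. They are longer than $\delta$, since $r_0\ge8\delta/\psi$. For each of them, some multiple of $|I|$ has the form $x_1+r$ with $r_0\le r\le\min(r_1,3|I|)$. So a fence of size at least $9\Delta$ at a member of the chain would hit $g$. In particular, $\beta_I<\Delta/8$ throughout the chain.

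Every $r\in[r_0,r_1]$ satisfies $|I|\le r\le4|I|$ for some member $I$, and then $|s(r)-\theta_I|\le2\beta_I$. Therefore two slopes in the chain differ by at least $\Delta/2$. For the value $\Theta\in(\Delta/8,\Delta/4]$, some member other than the largest must be marked. Its fence hits $g$, a contradiction.
\end{proof}

\begin{definition}
A \textbf{strand} of a region $P$ is a piecewise linear function $g$ on a closed interval whose graph lies in $P$, together with a \textbf{direction} $\sigma\in\varphi\mathbb Z\cap[-3,3]$ such that $|g'-\sigma|\le\varphi$.
\end{definition}

\begin{lemma}\label{lem:strands}
For every region $P$ missed by the spikes of Lemma~\ref{lem:turn}, we can find $O(D/\gamma^2)$ strands with the following property. If $I$ serves $P$, then one of them has clearance at most $4|I|$ at a point of $5I$.
\end{lemma}

\begin{proof}
Let $g$ be the lower boundary of $P$. Delete the initial edges of slope below $-2$ and the final edges of slope above $2$. At least a point remains. Along the deleted edges, the clearance grows outwards at rate at least $1$. So if $I$ serves $P$, the remaining part has clearance at most $2|I|$ somewhere in $5I$.

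The \emph{turning} of a run of consecutive edges is the difference between its last and first slope. Call a run \emph{good} if its turning is at most $\varphi$, or if its chord has at most twice the clearance of $g$ everywhere. In the first case the run is a strand, and in the second case its chord is. Single edges are good.

Scan the edges from left to right, and close the current run as soon as it stops being good. Each closed run consists of a good run and one more edge, so it suffices to count the closed runs.

A closed run over $[u,v]$ with turning at most $\psi$ lies at most $\psi\min(x-u,v-x)$ below its chord at $x$. It therefore contains a point $x$ with $c(x)<\psi\min(x-u,v-x)$. Suppose that $N$ closed runs have turning in $(\psi/2,\psi]$, where $\psi\le4$. Their points are $\psi$-contacts, and the first and last chord slopes differ by at least $(N-4)\psi/2$. Lemma~\ref{lem:turn} gives $N=O(1+1/(\gamma\psi))$. Summing over the powers of two $\psi\in(\varphi,4]$ gives $O(\log D+1/(\gamma\varphi))=O(D/\gamma^2)$.
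\end{proof}

\subsection{Contacts}

An almost straight curve can still come close to $f$ at many places. We show that such curves are cheap to hit.

\begin{lemma}\label{lem:pair}
We can buy spikes of total length $O(\gamma w)$ that hit every strand with the following property: there are points $u<v$, at distance $d$, such that $c(u),c(v)\le8\varphi d$ and the domain contains $[u-d/8,v+d/8]$.
\end{lemma}

\begin{proof}
Consider every dyadic length $t\ge\delta/16$, every interval $J\subseteq[0,w]$ of length at most $18t$ with ends in $t\mathbb Z$, and every $x_0\in t\mathbb Z$ interior to $J$. Take a linear function $\ell\ge f$ on $J$ that minimizes $\ell(x_0)$. Buy a spike of length $C\varphi t$ at a point of $J$ where $\ell=f$, with $C$ a sufficiently large constant. The total cost is $O(\varphi Dw)=O(\gamma w)$.

Given the strand $g$, choose $t\in(d/16,d/8]$. Let $J$ be the smallest such interval containing $[u,v]$, and let $x_0$ lie in the middle half of $[u,v]$. Let $\tilde\ell$ be the line of slope $\sigma$ through $(u,g(u))$. On $J$ we have $|g-\tilde\ell|\le2\varphi d$, and so $\tilde\ell+2\varphi d\ge f$. Hence $\ell-\tilde\ell$ is at most $2\varphi d$ at $x_0$. It is at least $-10\varphi d$ at $u$ and at $v$. Being linear, it has absolute value $O(\varphi d)$ on $J$. So the clearance at the spike is $O(\varphi t)$.
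\end{proof}

\begin{lemma}\label{lem:contacts}
Suppose we are given a finite set of strands, each with a set of $\varphi$-contacts. We can buy spikes of total length $O(\gamma w)$ such that each strand that is not hit has only $O(\log D)$ of these contacts.
\end{lemma}

\begin{proof}
Buy the spikes of Lemma~\ref{lem:pair} and discard the strands that they hit. Consider a remaining strand with contacts $x_1<\dots<x_N$. Suppose that $N'\ge N/2$ of them lie in the left half of $[x_1,x_N]$. The other case is symmetric and is handled by a second set of spikes.

Put $z=x_1$ and $r_i=x_i-z$. Lemma~\ref{lem:pair}, applied to $x_i$ and $x_{i+1}$, shows that $r_{i+1}>9r_i$ for $2\le i<N'$. For these $i$, let $J_i$ be the dyadic interval containing $z$ with $4|J_i|\le r_i<8|J_i|$. These strictly nested intervals are the \emph{scales} of the strand.

Group the strands by their direction $\sigma$ and their largest scale $J^*$. Fix a group, and let $\mathcal F$ be the set of all scales of its strands. Subtract $\sigma x$ from $f$ and from these strands. This preserves clearances and makes the strands $\varphi$-Lipschitz.

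We claim that there is an absolute constant $C$ with
\begin{equation}\label{eq:carleson}
\sum_{J'\in\mathcal F,\ J'\subseteq J}|J'|\le C|J|\qquad\text{for all }J\in\mathcal F.
\end{equation}
For each $J\in\mathcal F$, fix a strand $g$ with contacts $z$ and $z+r$ that give rise to $J$. Put $U(J)=[z+r/4,z+r/2]$. Lemma~\ref{lem:pair} with $v=z+r$ shows that $g$ has clearance greater than $4\varphi r$ throughout $U(J)$.

Let $\tilde J\in\mathcal F$ come with $\tilde g,\tilde z,\tilde r$, where $\tilde r\le r$, and suppose that $\tilde z\in U(J)$. The domain of $\tilde g$ contains $[\tilde z,\tilde z+36|J^*|]$, so it contains $z+r$. Therefore
\[
f(\tilde z)\ge\tilde g(\tilde z)-\varphi r\ge\tilde g(z+r)-2\varphi r\ge f(z+r)-2\varphi r\ge g(z+r)-3\varphi r\ge g(\tilde z)-4\varphi r,
\]
which is impossible. It follows that the middle thirds of $U(J)$ and $U(\tilde J)$ are disjoint if $\tilde r\le r/6$. Hence every point lies in $O(1)$ of these middle thirds. For $J'\subseteq J$, the middle third of $U(J')$ has length at least $|J'|/3$ and lies in $9J$. This proves \eqref{eq:carleson}.

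The usual John--Nirenberg argument now applies. Let $S_t$ be the total length of the members of $\mathcal F$ that are properly contained in at least $t$ other members. Applying \eqref{eq:carleson} to those contained in exactly $t$ others gives $S_t\le C(S_t-S_{t+1})$. Also $S_0\le C|J^*|$. Hence $S_{t_0}\le|J^*|/D$ for some $t_0=O(\log D)$.

For every $J$ counted in $S_{t_0}$, let $e$ be its right end. Buy a spike of length $16\varphi|J|$ at a maximum point of $f$ on $[e,e+8|J|]$. Any strand of the group with scale $J$ is defined on this interval and has a point of clearance at most $8\varphi|J|$ in it. So the strand is hit. In particular, all strands with $N'\ge t_0+3$ are hit.

The cost is $O(\varphi|J^*|/D)$ per group. There are $O(1/\varphi)$ directions, and $\sum|J^*|\le Dw$ for each direction. So these spikes cost $O(w)$ in total.
\end{proof}

\subsection{Rounding}

For each strand of Lemma~\ref{lem:strands}, we choose contacts greedily. As long as possible, take a point of least clearance among the points $x$ with $c(x)\le\varphi|x-z|$ for all earlier choices $z$. The chosen points are $\varphi$-contacts. They are at least $8\delta$ apart, so there are $O(k)$ of them. For every $x$ in the domain, the first choice $z$ that excludes $x$ satisfies
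\begin{equation}\label{eq:cone}
c(z)\le c(x)\qquad\text{and}\qquad\varphi|x-z|\le c(x).
\end{equation}
Apply Lemma~\ref{lem:contacts}. Every region that is still unvisited now has at most $R=O(D\log D/\gamma^2)$ pairs $(g,z)$ of a strand and one of its contacts.

\begin{lemma}\label{lem:round}
The remaining regions of this side can be visited at cost $O(R\log D\cdot\mathrm{LP}(\Omega)+w)$.
\end{lemma}

\begin{proof}
A \emph{net} at $I$ is a square grid of spacing $|I|/100$ and side $C|I|$, centered at a point of the graph of $f$ over $I$. Here $C$ is a large constant. The net has length $O(|I|)$. It meets every region of diameter at least $|I|/40$ that meets its square.

For a pair $(g,z)$ of $P$, let $S(g,z)$ be the set of intervals $I$ with $|I|\le10\diam(P)$ for which some $x\in5I$ satisfies \eqref{eq:cone} and $c(x)\le4|I|$. Every interval serving $P$ lies in one of these sets. So we can select a pair whose set $S_P$ has value $\sum_{I\in S_P}\chi_I\ge1/(2R)$. The \emph{type} of $P$ consists of:
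\begin{itemize}
\item the dyadic interval $Q\ni z$ with $|Q|\le c(z)<2|Q|$;
\item the direction $\sigma$ and the number $\lfloor\log_2\diam(P)\rfloor$;
\item for each end of the domain of $g$, at distance $r$ from $z$, the number $\lfloor\varphi^{-1}\ln(1+r/|Q|)\rfloor$.
\end{itemize}
There are $O(D^6)$ types for each $Q$. Every $I\in S_P$ has $|Q|\le4|I|$. In particular $|Q|\le40\diam(P)$, so the net at $Q$ meets all regions of the type.

Let $P$ and $\tilde P$ have the same type, with pairs $(g,z)$ and $(\tilde g,\tilde z)$, and let $I\in S_P$. We show that the net at $I$ meets $\tilde P$. Take $x$ as in the definition of $S_P$ and put $d=|x-z|$, so that $\varphi d\le4|I|$. On the corresponding side of $\tilde z$, the domain of $\tilde g$ extends by at least
\[
e^{-\varphi}(|Q|+d)-|Q|\ge d-8|I|.
\]
It therefore contains a point $\tilde x$ with $|\tilde x-x|\le12|I|$ and $|\tilde x-\tilde z|\le d$. Both $g(x)$ and $\tilde g(\tilde x)$ equal $f(z)+\sigma(x-z)+O(|I|)$. Hence $\tilde P$ has a point within $O(|I|)$ of the center of the net. Its diameter is at least $|I|/20$, so the net meets it.

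We now sample and repair, as in the construction of $\varepsilon$-nets \cite{hw}. Choose one representative $P$ of each type. Buy the net at each $I$ independently with probability $\min(1,16R\ln D\cdot\chi_I)$. A representative has no sampled interval in $S_P$ with probability at most $D^{-8}$. In that case, buy the net at its interval $Q$. The expected cost of these repairs is $O(D^6\cdot D^{-8}\cdot Dw)=O(w)$. All failure probabilities are explicit products, so the method of conditional expectations removes the randomness.
\end{proof}

\subsection{Result}

\begin{theorem}\label{thm:alg}
Given $k\ge3$ convex polygons in the plane, which may overlap and have arbitrary sizes, a tour that visits all of them and has length $O((\log k)^{1/3}(\log\log k)^{2/3})\cdot L^*$ can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
All spikes and nets are attached to the graph of Lemma~\ref{lem:loc}, and together with it they meet every region. Since $R\log D=O(\gamma)$, each side of a mountain costs $O(\gamma(w+\mathrm{LP}(\Omega)))$. By Lemmas~\ref{lem:loc} and~\ref{lem:lp}, the sum is $O(\gamma L^*)$. There are polynomially many mountains, intervals, strands and contacts, and each is computed from explicit piecewise linear functions.
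\end{proof}

\section{Fat Convex Regions}

We now prove the lower bound. The instances are built around a curve that bends slightly at every scale. Each region has many vertices just above this curve, and represents an edge of a hypergraph. A small hitting set yields a short tour. Conversely, we show that a short tour misses some region if every hitting set is large.

\subsection{Preliminaries}

We need a gap for hitting set that is almost linear in the edge size, even when the edge size grows polynomially with the formula. For constant or slowly growing edge size, see \cite{dgkr}. We give a direct reduction from label cover in the tradition of \cite{lund,feige}, using hashing and a Johnson-type bound.

\begin{lemma}\label{lem:hyper}
Let a 3SAT formula of size $N$ and a power of two $K\in[2,N]$ be given. In time $N^{O(\log^2K)}2^{O(K\log K)}$ we can construct a hypergraph on a set $V$ of $N^{O(\log K)}$ vertices, with nonempty edges of size at most $A=O(K\log K)$, such that the following holds. If the formula is satisfiable, there is a hitting set of size $|V|/K$. Otherwise, every hitting set has more than $|V|/16$ vertices.
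\end{lemma}

\begin{proof}
A label cover instance is a bipartite graph on $U\cup W$ with alphabets $\Sigma_U,\Sigma_W$ and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e$. Labels $a,b$ at the ends of $e$ satisfy it if $\pi_e(a)=b$. The PCP theorem and parallel repetition \cite{almss,raz,feige} give a biregular instance of size $N^{O(\log K)}$ with alphabets of size $K^{O(1)}$. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a fraction $1/(32K)$ can.

Let $\mathcal H$ be a pairwise independent family of $K^{O(1)}$ maps $\Sigma_W\to[K]$, and put $V=W\times\mathcal H\times[K]$. Choose $q=O(\log K)$ with $|\Sigma_U|^{-1/q}\ge3/4$. Consider any $u\in U$, any edges $e_i=uw_i$, any maps $\eta_i\in\mathcal H$ and any lists $L_i\subseteq[K]$, for $i=1,\dots,q$. If no $a\in\Sigma_U$ has $\eta_i(\pi_{e_i}(a))\in L_i$ for all $i$, create the hyperedge
\[
\{(w_i,\eta_i,j):1\le i\le q,\ j\notin L_i\}.
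\]
For a satisfying labeling, with label $b_w$ at $w$, the vertices $(w,\eta,\eta(b_w))$ form a hitting set of size $|V|/K$.

Conversely, let $X$ be a hitting set of size at most $|V|/16$. Put $X(w,\eta)=\{j:(w,\eta,j)\in X\}$ and
\[
p_w(b)=\Pr_\eta[\eta(b)\in X(w,\eta)].
\]
Call $b$ \emph{popular} at $w$ if $p_w(b)\ge1/2$. The lists $L_i=X(w_i,\eta_i)$ never create a hyperedge, since $X$ would miss it. Therefore $\sum_a(\Ex_{e=uw}\,p_w(\pi_e(a)))^q\ge1$ for each $u$. So for some label $a_u$ this expectation is at least $3/4$. That label projects to a popular label on at least half of the edges at $u$.

Let $d_w$ be the density of $X$ in $\{w\}\times\mathcal H\times[K]$. At least three quarters of the vertices $w$ have $d_w\le1/4$; fix such a $w$. Under the uniform measure on $\mathcal H\times[K]$, the functions $\mathbf 1[\eta(b)=j]-1/K$, for $b\in\Sigma_W$, are orthogonal and have squared norm at most $1/K$. Their inner products with the indicator of $X$ are $(p_w(b)-d_w)/K$. By Bessel's inequality, at most $4K$ labels are popular at $w$.

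Label each $u$ with $a_u$, and each $w$ with a random popular label if it has one. In expectation this satisfies at least a fraction $1/(16K)$ of the edges. So the formula is satisfiable.
\end{proof}

\subsection{Construction}

Fix $\alpha>1$. From here on, constants may depend on $\alpha$ unless they are called absolute. Choose a rational $\kappa\in(0,1]$ and a rational convex polygon $B$ inside the cone $\{y\ge\kappa|x|\}$ with the following property: the convex hull of $B$ and any points within distance $2$ of the origin is $\alpha$-fat. For small $\kappa$, a close approximation of a large disk inscribed in the cone will do.

Let $K$ be a sufficiently large power of four, put $\lambda=\log_2K$, and apply Lemma~\ref{lem:hyper}. With large integer constants $C_1$ and $C_2$, define
\[
H=C_1K^3\lambda^2,\qquad\beta=\frac1{C_1K^{3/2}\lambda},\qquad m=C_2\sqrt K\lambda,\qquad M=\frac{24m^2|V|H}{\beta},\qquad s_i=M^{-i}.
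\]
Note that $H\beta^2=1/C_1$ and $H\beta=K^{3/2}\lambda$.

\paragraph{The curve.}
Define a convex function $\Phi$ on $[0,1]$ with $\Phi(0)=0$ as follows. It has slope $-7$ on $[0,1/8]$. The rest is divided into $7m$ equal \emph{zones}, and the slope on zone $t$ is $(2t-1)/(7m)$. Then $\Phi(1)=0$ and $-7/8\le\Phi\le0$. The $m$ zones in $[3/4,7/8]$ are called \textbf{ports}. Their slopes lie between $10/7$ and $2$.

The \textbf{nodes} of level $i$ are the $M^i$ intervals of length $s_i$ that partition $[0,1]$. We define functions $f_i$ that are linear on each node of level $i$, starting with $f_0=0$. A node $[x_0,x_0+s_i]$ of level $i<H$ is \textbf{bent} if the slope of $f_i$ on it has absolute value at most $\kappa/8$. On such a node, put
\[
f_{i+1}(x)=f_i(x)+\beta s_i\,\Phi\big((x-x_0)/s_i\big).
\]
On the other nodes, put $f_{i+1}=f_i$. Let $f=f_H$, extended by $0$. This function is $\kappa/4$-Lipschitz. We have $f\le f_i$, with equality at the ends of all nodes of level $i$, and $f_i-f\le\beta s_i$. Heights and cells now refer to this $f$.

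\paragraph{The regions.}
Each bent node of level $i$ has $m$ ports. In the middle third of each port, choose $|V|$ ends of nodes of level $i+1$ with spacing $s_i/(24m|V|)$, one for each $v\in V$. Above each of them place a \textbf{tip} for $v$, at height
\[
\delta_i=\frac{\beta s_i}{24m^2|V|}\ge s_{i+1}.
\]
Consider a hyperedge and an assignment of its vertices to distinct ports, such that the nodes of these ports are nested. This selects one tip for each vertex. Let $t_1$ be the leftmost tip and $s$ the length of the largest node used. We create the convex hull of the tips and of $t_1+sB$ as a region. All tips are within $2s$ of $t_1$, so the region is $\alpha$-fat. Its points have height at most $C_3s$, for a constant $C_3$.

Each hyperedge gives at most $M^H(Hm)^A$ regions. The size of the instance and the time to construct it are therefore $N^{O(K^3\lambda^3)}$.

\begin{lemma}\label{lem:yes}
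If the formula is satisfiable, then $L^*\le6$.
\end{lemma}

\begin{proof}
Take the graph of $f$ over $[0,1]$, and add a spike to every tip whose vertex lies in a hitting set of size $|V|/K$. This meets all regions. The graph has length at most $2$, and the spikes have total length at most $H\beta/(24mK)\le1$. Double all edges.
\end{proof}

\subsection{Ladder Levels}

Choose $z\in[0,1]$ and $a\in\{0,\dots,H-K\}$ independently and uniformly. Let $X_i$ be the slope of $\Phi$ at the relative position of $z$ in its node of level $i$. It depends on one digit of $z$ in base $M$. So the $X_i$ are independent, have mean $0$, and lie in $[-7,2]$.

Call $z$ \textbf{regular} if all its nodes of levels below $H$ are bent and none of its first $H$ digits is $M-1$. By Kolmogorov's inequality,
\begin{equation}\label{eq:regular}
\Pr[z\text{ is not regular}]\le\frac{49H\beta^2}{(\kappa/8)^2}+\frac HM\le\frac{3200}{C_1\kappa^2}.
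\end{equation}
Put $\theta_i=\beta(X_0+\dots+X_{i-1})$. For regular $z$, this is the slope of $f_i$ at $z$.

\begin{definition}
A level $i$ with $a\le i<a+K$ is a \textbf{ladder level} if $X_i=-7$ and $\theta_j\le\theta_{i+1}$ for all $j$ with $i<j\le a+K$.
\end{definition}

\begin{lemma}\label{lem:ladder}
The number $\Lambda$ of ladder levels satisfies $\mu:=\Ex\Lambda=\Omega(\sqrt K)$ and $\Ex\Lambda^2=O(K)$, with absolute constants.
\end{lemma}

\begin{proof}
Consider the reversed walk $Z_t=(\theta_{a+K-t}-\theta_{a+K})/\beta$ for $0\le t\le K$. Ladder levels correspond to steps $+7$ taken from a running maximum. Hence $\Lambda\le\max_tZ_t/7$, and Doob's inequality bounds $\Ex\Lambda^2$.

The walk is at its running maximum at no fewer than $\max(Z_{K-1},0)/7$ of the times $t<K$. The steps are bounded, have mean $0$ and have variance at least $49/8$. So this quantity has expectation $\Omega(\sqrt K)$. Each such time is followed by a step $+7$ with probability $1/8$.
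\end{proof}

Ladder levels allow one convex region to use tips of many different scales. Let $z$ be regular, and choose some tips in distinct ports of its nodes at ladder levels. They lie to the right of $z$, and their levels do not increase from left to right. Let $G$ be the piecewise linear function through them, continued with slope $-\kappa$ on the left and $\kappa$ on the right.

\begin{lemma}\label{lem:clear}
The function $G$ is convex and $\kappa$-Lipschitz. Moreover:
\begin{enumerate}[(i)]
\item If $t$ is a chosen tip horizontally nearest to $x$, and $j$ is its level, then
\[
G(x)-f(x)\ge\delta_j+\frac{\beta}{21m}|x-x_t|.
\]
\item Let consecutive chosen tips $t',t$ have levels $j>i$, and let $x$ lie in the left half of $[x_{t'},x_t]$. Let $l\le j$ be the largest level at which $x$ lies in the node of $z$, and let $u$ be the number of ladder levels in $[i,l)$. Then
\[
G(x)-f(x)\ge\delta_j+\max(4u,1/21)\,\beta\,(x-x_{t'}).
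\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use one fact about convex functions. If the slope increases by $\psi$ within the middle two thirds of an interval, then the function lies below its chord by at least $\psi/6$ times the distance to the nearer end.

Between two tips of the same node of level $i$, the function $G$ is a chord of $f_{i+1}$ raised by $\delta_i$. Its slope lies in $[\theta_i+10\beta/7,\theta_i+2\beta]$, and these slopes increase within the node. Since tips lie in the middle thirds of their ports, some zone boundary lies in the middle two thirds between them. The slope of $f_{i+1}$ increases by $2\beta/(7m)$ there. This gives (i) between the two tips. Outside the range of the tips, (i) holds because $f$ is $\kappa/4$-Lipschitz.

Now let $t',t$ be consecutive, with levels $j>i$. In the node of level $i$, their relative positions lie in $[0,1/8]$ and $[3/4,7/8]$. The corresponding chord of $\Phi$ has slope in $[-4/7,6/7]$. The slope of $\Phi$ increases by at least $6/7$ on $[1/4,5/8]$, so at its midpoint this chord is at least $5/112$ above $\Phi$. Both tips are within $\beta s_{i+1}+\delta_i$ of the graph of $f_{i+1}$, which is negligible compared with $\beta s_i$ for large $K$. Hence $G$ has slope in $[\theta_i-\beta,\theta_i+\beta]$ between them, and $G-f_{i+1}\ge\beta s_i/25$ at the midpoint.

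Since $\theta_j\le\theta_i-7\beta$, the slopes of $G$ increase from left to right. They all lie in $[-\kappa,\kappa]$.

The function $G-f_{i+1}$ is concave on $[x_{t'},x_t]$ and equals $\delta_i$ at $x_t$. With the bound at the midpoint, this gives (i) on the right half.

On the left half, first suppose $l>i$, so that $u\ge1$. Walk from $x_{t'}$ to $x$. Follow $f_{j+1}$ inside the node of level $j$, then $f_j$ in the rest of the node of level $j-1$, and so on. This path is continuous, starts on the graph of $f$, and never passes below it. Its slopes are at most
\[
\max_{l\le l'\le j}\theta_{l'}+2\beta\le\theta_i-7u\beta+2\beta.
\]
So $G$ exceeds the path at $x$ by at least $\delta_j+4u\beta(x-x_{t'})$, which proves (ii) in this case.

At the right end of the node of level $i+1$, the path meets $f_{i+1}$. Concavity of $G-f_{i+1}$ between this point and the midpoint proves (ii) for $l=i$. Finally, (ii) implies (i) on the left half.
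\end{proof}

\subsection{Charging Scheme}

Let $Y$ be any curve of length at most $\varepsilon K$, where $\varepsilon>0$ is a small constant and $K\ge1/\varepsilon$. Let $\mathcal J$ be the set of dyadic intervals of length at most $C_3$ whose cells meet $Y$. By Lemma~\ref{lem:cells},
\[
T:=\sum_{I\in\mathcal J}|I|=O(\varepsilon K).
\]
The curve can meet a region near one of its tips, or it can rise high above the graph of $f$. We charge both kinds of interference to $T$.

A tip $t$ of level $i$ is \textbf{blocked} if some $p\in Y$ satisfies
\[
\delta_i+\frac\beta{21m}|x_p-x_t|\le h(p)\le s_i.
\]
A bent node is \textbf{crowded} if more than a fraction $1/32$ of its tips are blocked.

Call $I\in\mathcal J$ \emph{relevant} if $s_{a+K}\le|I|\le C_3s_a$. For such an interval, put
\[
d(I)=\max(|I|,\dist(z,I)),\qquad\tau(I)=\frac{|I|}{\beta\,d(I)},
\]
and let $i(I)$ be the integer with $s_{i(I)+1}<d(I)\le s_{i(I)}$. If $\tau(I)\ge1/84$, then $I$ \textbf{shadows} the last $\lfloor\tau(I)\rfloor+3$ ladder levels up to $i(I)$ and the first $\lfloor\tau(I)\rfloor+3$ ladder levels after it, as far as they exist. A ladder level is \textbf{free} if it is not shadowed and the node of $z$ at this level is not crowded.

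\begin{lemma}\label{lem:free}
For large $C_1$ and small $\varepsilon$, some choice of $a$ and of a regular $z$ has at least $\mu/2$ free levels.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, \eqref{eq:regular} and Lemma~\ref{lem:ladder}, irregular points $z$ contribute at most $\mu/4$ to $\Ex\Lambda$ if $C_1$ is large.

Points in the cell of $I$ can block tips of level $i$ only if $\delta_i/2\le|I|\le s_i$. This holds for $O(1)$ levels. The tips of level $i$ are at least $m\delta_i/\beta$ apart, so the cell blocks $O(|I|/\delta_i)$ of them. A bent node has $\beta s_i/(24m\delta_i)$ tips. Hence the crowded nodes of all levels have total length $O(Tm/\beta)$.

Whether $i$ is a ladder level is independent of the node of $z$ at level $i$. The probability depends only on $i-a$, and these probabilities add up to $\mu$. Averaging over $a$, the expected number of ladder levels with a crowded node is
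\[
O\Big(\mu\,\frac{Tm}{\beta H}\Big)=O(\varepsilon\mu).
\]

An interval $I$ shadows $O(\tau(I))$ levels, and none unless $d(I)\le84|I|/\beta$. Integrating over $z$ gives $O(|I|\beta^{-1}\log(1/\beta))=O(|I|\lambda/\beta)$. The interval is relevant with probability $O(K/H)$. So the expected number of shadowed levels is
\[
O\Big(\frac{TK\lambda}{\beta H}\Big)=O(T/\sqrt K)=O(\varepsilon\mu).
\]
For small $\varepsilon$, the last two losses add up to at most $\mu/4$.
\end{proof}

\begin{lemma}\label{lem:no}
If the formula is not satisfiable, then $Y$ misses a region. Hence $L^*\ge\varepsilon K$.
\end{lemma}

\begin{proof}
Take $a$ and $z$ from Lemma~\ref{lem:free}. The nodes of $z$ at free levels have at least $m\mu/2\ge2A$ ports, if $C_2$ is large. At most a fraction $1/32$ of their tips are blocked. So at most $|V|/16$ vertices are blocked in more than half of these ports. By Lemma~\ref{lem:hyper}, some hyperedge avoids all these vertices. Assign its vertices greedily to distinct ports in which they are not blocked.

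Let $P$ be the resulting region, and let $G$ be the function through its tips. Since $G$ is convex and $\kappa$-Lipschitz, $P$ lies on or above its graph. Suppose that $p\in P\cap Y$. Let $t'$ be a chosen tip horizontally nearest to $p$, and let $j$ be its level. This tip is not blocked, so Lemma~\ref{lem:clear}(i) gives $h(p)>s_j$. In particular, the interval $I$ whose cell contains $p$ is relevant. Put $r=|x_p-z|$ and note that $|x_{t'}-z|\le s_j$.

If $r\le3h(p)/\kappa$, then $\tau(I)\ge\kappa/(6\beta)\ge K$. Then all ladder levels are shadowed, which is false. Therefore $r>3h(p)/\kappa>2s_j$.

If $x_p$ were outside the range of the tips, we would have $h(p)\ge\frac34\kappa|x_p-x_{t'}|$ and so $r\le3h(p)/\kappa$. Also, $x_p$ is not in the node of $t'$, because $r>s_j$. So we are in the situation of Lemma~\ref{lem:clear}(ii), with a next tip of some free level $i\le l<j$. Since $x_p-x_{t'}\ge r/2$, $|I|\ge h(p)/2$ and $d(I)\le r$, we obtain
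\[
\tau(I)\ge\max(u,1/84).
\]
No digit of $z$ is $M-1$, so $s_{l+2}\le r\le s_l$. As $d(I)\ge r/2$, this gives $l\le i(I)\le l+2$. Hence at most $u+3$ ladder levels lie in $[i,i(I)]$, and $I$ shadows $i$. This contradicts the fact that $i$ is free.
\end{proof}

\subsection{Result}

By the sparsification lemma \cite{ipz}, ETH implies that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$.

\begin{theorem}\label{thm:hard}
Fix $\alpha>1$, and consider the TSPN for convex $\alpha$-fat polygons in the plane that may overlap and have $n$ vertices in total.
\begin{enumerate}
\item It is NP-hard to approximate within any constant factor.
\item There is $c_\alpha>0$ such that, under ETH, no polynomial-time algorithm has ratio $c_\alpha(\log n)^{1/3}/(\log\log n)^{4/3}$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:yes} and~\ref{lem:no} give a gap of $\varepsilon K/6$. For constant $K$ the construction takes polynomial time, which proves the first statement.

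For the second, take $K=\Theta(N^{1/4})$. The instance has size $2^{O(K^3\lambda^4)}$. By repeating regions we may assume $\log n=\Theta(K^3\lambda^4)$. Then $\lambda=\Theta(\log\log n)$, and the gap is $\Omega((\log n)^{1/3}/(\log\log n)^{4/3})$. A polynomial-time algorithm with a smaller ratio would decide the formula in time $2^{O(N^{3/4}\log^4N)}$.
\end{proof}

\section{Conclusion}

Under ETH, the best polynomial-time ratio for the TSPN with convex polygons in the plane is $(\log n)^{1/3\pm o(1)}$. The same is true for convex $\alpha$-fat polygons with any fixed $\alpha>1$. Both bounds also hold for the shortest path and the shortest tree that meet all regions, since these optima are within a factor of $2$ of $L^*$.

The two proofs reach the exponent $1/3$ through the same balance. With a budget of $\gamma$ over $D$ scales, the algorithm can hit boundaries that turn by more than about $1/\gamma$ near the curve, and it can almost ignore turns below $\gamma/D$. This leaves about $D/\gamma^2$ places at which a region may be visited. The hard regions have that many tips, up to factors polynomial in $\log D$.

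A factor of $(\log\log n)^2$ remains between the two bounds. The hard regions overlap heavily and their number of vertices grows with the gap. The lower bound therefore does not apply to polygons with a bounded number of vertices, or to the disjoint regions studied in \cite{mitchell-ptas,spirkl}. Our algorithm relies on planarity, and we do not know the right exponent for fat convex bodies in higher dimensions.

\end{document}
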